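# Shaping Alone Overcomes the Nonlinear Shannon Limit at Low Noise: Tight Bounds for a Single-Channel Fiber with Energy-Limited Periodic Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constellation shaping has been proposed as a substitute for digital backpropagation, but it is not known how much it can achieve when the receiver ignores nonlinearity. We answer this question at low noise for a single channel with one or two polarizations, governed by the exact propagation equation. The signal consists of independently propagated periodic frames of any fixed length, whose energy is capped by a small constant that does not depend on the noise. The receiver compensates for dispersion and a constant complex gain, and decodes by minimum distance. If a fixed part of the noise enters at the receiver, the best rate at power $P$ and noise variance $\sigma^2$ is, to within a constant,
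$$\log\Big(1+\frac{P}{\sigma^2\,[1+P\log(1/\sigma^2)]}\Big).$$
Its peak grows as $\log(1/\sigma^2)-\log\log(1/\sigma^2)$, against $\frac23\log(1/\sigma^2)$ for the nonlinear Shannon limit. The codes that attain it require only an upper bound on the nonlinearity of the link. In the same setting, and for all but finitely many values of the dispersion, we also show that the sequence selection bound with Gaussian source and metric falls short for every cost function. Its pre-log is exactly $2/3$ with one polarization, and at most $3/4+1/M$ with two polarizations and frames of $M>4$ symbol times.

**Index Terms**—Optical fiber communication, achievable information rate, constellation shaping, sequence selection, mismatched decoding.

## I. Introduction

With Gaussian symbols and a receiver designed for additive white Gaussian noise (AWGN), the achievable information rate (AIR) of an optical fiber is well described by $\log(1+P/(\sigma^2+aP^3))$, where $aP^3$ is the variance of the nonlinear interference (NLI) [2], [3]. The peak of this curve is known as the nonlinear Shannon limit. It grows as $\frac23\log(1/\sigma^2)$ when the noise vanishes, whereas the general upper bound on capacity is that of the linear channel [4]. The peak is not a proven limit on capacity. If it is a limit at all, it applies to conventional detection [5].

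This leaves open what a conventional receiver can achieve when the input is fully optimized. Multidimensional shaping reduces NLI [6], and Secondini, Civelli, Forestieri, and Khan [1] developed a general way to exploit this fact. Their *sequence selection* draws Gaussian sequences, keeps those with a low NLI energy, and subtracts the resulting rate loss. For a block-memoryless model with block length $n$, they found that the AIR is unbounded if the distribution function of the NLI energy vanishes at zero with an exponent $n'<n/3$. Their single-polarization simulations gave exponents well below $n/3$ over the accessible range. They suggested that shaping in high dimension could replace digital backpropagation (DBP). Later work has refined the cost functions and studied their complexity [7]–[9], but to our knowledge neither the limit of sequence selection nor that of arbitrary shaping has been determined.

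The problem is one of mismatched decoding [10], [11]. For Gaussian codebooks, a minimum-distance decoder treats a deterministic distortion as additional noise [12]. Structured codebooks can do better, as superposition coding shows for discrete channels [13], [14]. In optics, phase-conjugated twin waves cancel first-order NLI on symmetric links, at the price of half the dimensions [15].

Here we determine the rate of optimal shaping to within a constant, at low noise, for a single channel with periodic frames of limited energy. The optimal codes do not reduce the NLI energy. They make the NLI of each codeword nearly orthogonal to the directions of all the other codewords. We then bound the gain available from reducing the NLI energy, and show that, for one polarization and all but finitely many dispersion values, the condition $n'<n/3$ fails. The results concern a fixed receiver without predistortion. They are not new bounds on the capacity with an optimal receiver, and they do not cover interference from independent users.

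The construction rests on the nonlinear Dvoretzky theorem of Mendel and Naor [16], in the form given by Naor and Tao [17]. It is related to superposition coding and to the orthogonal increments used by Subag for spin glasses [18]. The converse uses a quadratic envelope in the spirit of [19] and a heat-flow estimate of the type introduced by Otto and Villani [20]. The analysis of sequence selection uses log canonical thresholds [21], [22].

Section II describes the system and states the results. Section III constructs the codes, and Section IV proves the matching upper bound. Section V treats sequence selection, and Section VI concludes.

*Notation*: logarithms are natural, rates are in nats per complex symbol, and $\ell=\log(1/\sigma^2)$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle x,y\rangle=\operatorname{Re}x^\dagger y$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a finite set. Differential entropy is $h(\cdot)$. Positive constants $C,c$ may change from line to line. They never depend on $\sigma$, $P$, the code, or the number of frames.

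## II. System Description and Problem Formulation

### A. Channel

Distance is normalized to the link length and time to the symbol time. A frame lasts $M$ symbol times and has $\nu\in\{1,2\}$ polarizations, so it carries $n=\nu M$ complex symbols. In the Fourier basis, which is unitarily equivalent to Nyquist sampling, the frame $x=(x_1,\dots,x_M)$, $x_k\in\mathbb C^\nu$, produces the periodic waveform
$$u(0,t)=M^{-1/2}\sum_{k=1}^M x_ke^{2\pi ikt/M}.$$
It propagates according to the nonlinear Schrödinger ($\nu=1$) or Manakov ($\nu=2$) equation
$$du=i\big(\beta\,\partial_t^2u+\gamma g(z)|u|^2u\big)dz+d\mathcal W,\qquad 0\le z\le1. \tag{1}$$
Here $\beta$ is real, $\gamma>0$, and the power profile $g\ge0$ is bounded, with $\int_0^1g=1$. Spectral broadening is not truncated.

The noise $\mathcal W$ occupies a fixed finite set of Fourier modes that includes the signal band. Its coefficients are independent circular Gaussian processes with independent increments and variance $\sigma^2\mu([0,z])$. The probability measure $\mu$ consists of a bounded density and finitely many atoms, which represent distributed and lumped amplification. We say that there is *receiver noise* if $\mu(\{1\})>0$.

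The receiver selects the modes $1,\dots,M$ and compensates for dispersion, obtaining $Y\in\mathbb C^n$. We write the noiseless output as $F(x)=x+\xi(x)$, so that $\xi$ is the NLI. Conservation of energy gives $|F(x)|\le|x|$.

**Lemma 1.** *In a neighborhood of zero, $F$ is real analytic and $\xi(x)=\xi_3(x)+O(|x|^5)$, where*
$$\xi_3(x)_k=\frac{i\gamma}{M}\sum_{a-b+c=k}\chi_{(a-b)(c-b)}\,(x_b^\dagger x_a)\,x_c,\qquad \chi_j=\int_0^1g(z)e^{8\pi^2i\beta jz/M^2}dz. \tag{2}$$
*In that neighborhood, for $\sigma\le1$,*
$$Y=x+\xi(x)+W+Z,\qquad (E|Z|^4)^{1/4}\le C\sigma(|x|^2+\sigma^2), \tag{3}$$
*where $W$ is AWGN of variance $\sigma^2$, and $|D\xi(x)|\le C|x|^2$. The neighborhood and the constants depend only on $n$, the noise bandwidth, and an upper bound on $\gamma$.*

*Proof.* Let $U_z=e^{i\beta z\partial_t^2}$ and $v=U_{-z}u$. Then
$$v(z)=u(0)+\widetilde{\mathcal W}(z)+i\gamma\int_0^zg(\zeta)\,U_{-\zeta}\big(|U_\zeta v|^2U_\zeta v\big)d\zeta, \tag{4}$$
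where $\widetilde{\mathcal W}$ has the law of $\mathcal W$. Work in the algebra of absolutely convergent Fourier series, on which $U_z$ is an isometry. Let $b$ be the supremum over $z$ of the norm of $\widetilde{\mathcal W}$.

If $|x|$ and $b$ are below a small constant, (4) is a contraction. Without noise, its iterates are odd polynomials in $(x,\bar x)$ that converge uniformly on a complex neighborhood of zero. This gives analyticity and the bound on $D\xi$, and the first iterate gives (2).

The noisy and noiseless solutions differ by at most $2b$, so their integrals in (4) differ by at most $C(|x|+b)^2b$. This bounds $Z$ when $b$ is small. Since $b/\sigma$ has Gaussian tails, the remaining event has probability at most $Ce^{-c/\sigma^2}$. On that event the solution still exists, by the usual energy argument [23]. All moments of $|Y|$ are bounded, by Itô's formula for the energy. Hölder's inequality completes the proof of (3). ∎

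A codeword consists of $m$ frames, hence of $N=nm$ symbols. As in the block-memoryless model of [1], different frames propagate independently, and $F$ acts frame by frame. Every frame must belong to
$$\mathcal K=\{x\in\mathbb C^n:|x|^2\le nP_0\}.$$
The cap $P_0$ limits the nonlinear phase and is independent of $\sigma$. The optimal powers found below tend to zero with $\sigma$.

### B. Achievable Rates

The decoder chooses the codeword $x$ that minimizes $|Y-\alpha x|$. The complex constant $\alpha\neq0$ may be optimized with the code, and accounts for the mean phase rotation. Let $R^\star(P,\sigma^2)$ be the supremum of the rates achievable in this way, as $m\to\infty$, with codewords in $\mathcal K^m$ of energy at most $NP$.

The corresponding metric is $q(y|x)=(\pi s)^{-N}e^{-|y-\alpha x|^2/s}$, and its AIR is
$$I_q=\frac1NE\log\frac{q(Y|X)}{\int q(Y|x)\,dp(x)}. \tag{5}$$
Let $I^\star$ be the supremum of (5) over $m$, $\alpha$, $s$, and all distributions $p$ on the admissible codewords. Since (5) is achievable [10], [11], we have $I^\star\le R^\star$.

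Sequence selection conditions an i.i.d. circular Gaussian density $p_u$ on an acceptance set $\mathcal B\subset\mathcal K^m$ of probability $\eta$. Its AIR, derived in [1], is the following lower bound on (5):
$$I_\eta=\frac1NE\log\frac{q(Y|X)}{q_u(Y)}-\frac1N\log\frac1\eta,\qquad q_u(y)=\int q(y|x)p_u(x)dx. \tag{6}$$
Let $I_{\rm sel}(\sigma^2)$ be the supremum of (6) over $m$, $\alpha$, $s$, the source power, and $\mathcal B$. It covers every cost function and every threshold.

### C. Main Results

Define
$$\Psi(P,\sigma^2)=\log\Big(1+\frac{P}{\sigma^2(1+P\ell)}\Big).$$

**Theorem 1.** *Fix the link, $M$, and $\nu$. For every sufficiently small $P_0$ there are $C$ and $\sigma_0$ such that, for all $\sigma\le\sigma_0$ and $P>0$:*

1. *$R^\star\ge I^\star\ge\Psi-C$. The bound is attained with $\alpha=1$ by codes that work simultaneously for all $\beta$, $g$, $\mu$, and all $\gamma$ below a given bound.*
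2. *If there is receiver noise, $R^\star\le\Psi+C$.*

*Moreover, $I^\star\ge\log(1+P/\sigma^2)-o(1)$ whenever $\sigma\to0$ with $P/\sigma^2\to\infty$ and $P\ell\to0$.*

With receiver noise, the peak rate is therefore $\ell-\log\ell+O(1)$. The lower bound also has a version without the block-memoryless assumption.

**Theorem 2.** *Suppose that all the noise enters at the receiver. Let each codeword be a single frame of power at most $P$, with no cap, and let $M\to\infty$. Then minimum-distance decoding achieves the rate $\Psi-C$ for all $\sigma\le\sigma_0$, where $C$ and $\sigma_0$ depend only on $\beta$ and $\gamma$.*

**Theorem 3.** *Fix $M$, $\nu$, $\gamma$, and $g$, and assume receiver noise. For all but finitely many $\beta$, and every sufficiently small $P_0$, as $\sigma\to0$,*
$$I_{\rm sel}=\big(\tfrac23+o(1)\big)\ell\quad(\nu=1),\qquad I_{\rm sel}\le\big(\tfrac34+\tfrac1M+o(1)\big)\ell\quad(\nu=2,\ M>4).$$

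## III. Input Optimization via Hierarchical Selection

### A. General Idea

Suppose that $x$ is sent, that $x'$ is another codeword, and let $\delta=x'-x$. The decision between them depends on
$$\Delta(x')=|Y-x'|^2-|Y-x|^2=|\delta|^2-2\langle\xi(x)+W+Z,\delta\rangle. \tag{7}$$
The NLI is harmless, however large its energy, if $|\langle\xi(x),\delta\rangle|$ is a small fraction of $|\delta|^2$.

To obtain this property, we organize the codewords in nested clusters. Within a cluster the NLI is almost constant. Its constant part disappears from (7) if the cluster lies in a hyperplane orthogonal to it. This imposes one real constraint per level, whose cost is negligible in a long codeword.

### B. Selection Algorithm

An ultrametric is a metric $\varrho$ with $\varrho(x,z)\le\max\{\varrho(x,y),\varrho(y,z)\}$. We use the following result [17, Th. 1.2]. For $D>2$, every finite metric space $(\mathcal A,d)$ has a subset of size at least $|\mathcal A|^{1-2e/D}$ that carries an ultrametric with $d\le\varrho\le Dd$.

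**Lemma 2.** *Let $\mathcal A\subset\mathbb C^N$ be finite, with nonzero distances in $[d_0,d_1]$. Let $\xi^1,\dots,\xi^J:\mathcal A\to\mathbb C^N$ be $\varepsilon$-Lipschitz and bounded by $d_1$, and let $\kappa>22\varepsilon>0$. There is a subset $\mathcal B\subset\mathcal A$ such that*
$$|\langle\xi^i(x),x'-x\rangle|\le\kappa|x'-x|^2\quad\text{for all }x,x'\in\mathcal B\text{ and all }i, \tag{8}$$
$$\log|\mathcal B|\ge\Big(1-\frac{22\varepsilon}\kappa\Big)\log|\mathcal A|-J\Big(1+\log_2\frac{d_1}{d_0}\Big)\log\Big(2+\frac{4d_1^2}{\kappa d_0^2}\Big). \tag{9}$$

*Proof.* The subset is selected in four steps.

- Extract an ultrametric subset with $D=\kappa/(4\varepsilon)$, and replace $\varrho$ by the ultrametric $\min\{\varrho,d_1\}$.
- For each integer $0\le k\le\log_2(d_1/d_0)$, let $r_k=2^{-k}d_1$. The relation $\varrho\le r_k$ is an equivalence. Choose a representative in each class, and call $c_k(x)$ the representative of $x$.
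- Label $x$ by the numbers $\langle\xi^i(c_k(x)),x-c_k(x)\rangle$, for all $i$ and $k$, quantized with step $\kappa d_0^2/2$.
- Accept the points that have the most frequent label.

The quantized numbers lie in $[-d_1^2,d_1^2]$, and $2e/D\le22\varepsilon/\kappa$. Counting labels gives (9).

For distinct accepted points $x,x'$, choose $k$ with $r_k/2<\varrho(x,x')\le r_k$. They have the same representative $c$ at level $k$, and $|x-c|\le r_k\le2D|\delta|$. Their labels agree, so $|\langle\xi^i(c),\delta\rangle|\le\kappa d_0^2/2$. Hence
$$|\langle\xi^i(x),\delta\rangle|\le\varepsilon|x-c||\delta|+\kappa d_0^2/2\le\kappa|\delta|^2.\qquad∎$$

### C. AIR Evaluation

We apply the selection to a good code for the linear channel.

**Lemma 3.** *Fix $J$, $P$, $P_e$, $\sigma$, and $22\varepsilon<\kappa<1/5$. For arbitrarily large $N$, let $\mathcal T_N\subset\{x\in\mathbb C^N:|x|^2\le NP\}$ have volume at least $(\pi eP_e)^N$. Let $\xi^1,\dots,\xi^J$ be $\varepsilon$-Lipschitz on $\mathcal T_N$, with $|\xi^i(x)|\le|x|$. If*
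$$0<R<\Big(1-\frac{22\varepsilon}{\kappa}\Big)\log\frac{(1-5\kappa)^2P_e}{\sigma^2}, \tag{10}$$
*there are codes $\mathcal B\subset\mathcal T_N$ of rate at least $R$, for large $N$, with the following property. Suppose that $Y=x+\xi^i(x)+W+Z$ for some $i$, where $W$ is AWGN of variance $\sigma^2$ and $\Pr\{|Z|>\kappa\sigma\sqrt N\}\to0$ uniformly in $x$. Then, with probability tending to one uniformly in $x\in\mathcal B$,*
$$\Delta(x')\ge\kappa\sigma^2N\quad\text{for all }x'\in\mathcal B\setminus\{x\}. \tag{11}$$

*Proof.* Choose $\sigma_1>\sigma/(1-5\kappa)$ and $R_1<\log(P_e/\sigma_1^2)$ with $(1-22\varepsilon/\kappa)R_1>R$. Put $d_0=\sigma_1\sqrt N$ and $W'=W/(1-5\kappa)$.

Draw $2\lceil e^{NR_1}\rceil$ independent uniform points of $\mathcal T_N$. A ball of radius $d_0$ has volume at most $(\pi e\sigma_1^2)^N$. For a given drawn point $x$, the probability that another one lies within $d_0$ of $x$ or of $x+W'$ therefore tends to zero. Expurgating half the points of a suitable realization gives a code $\mathcal A$ with minimum distance at least $d_0$, in which
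$$|W'|\le d_0<|W'-(x'-x)|\quad\text{for all }x'\ne x$$
with probability tending to one, uniformly in $x$. On this event, $2\langle W,\delta\rangle<(1-5\kappa)|\delta|^2$.

Apply Lemma 2 with $d_1=2\sqrt{NP}$. The last term of (9) does not depend on $N$, so the rate eventually exceeds $R$. If also $|Z|\le\kappa\sigma\sqrt N$, then $\langle Z,\delta\rangle\le\kappa|\delta|^2$. Equations (7) and (8) now give $\Delta(x')\ge\kappa|\delta|^2$. ∎

The same rate is obtained from (5). For $X$ uniform on $\mathcal B$ and $\alpha=1$,
$$NI_q=\log|\mathcal B|-E\log\sum_{x'\in\mathcal B}e^{-\Delta(x')/s}.$$
Choose $s$, independently of $N$, so that $\kappa\sigma^2N/s\ge\log|\mathcal B|$. When (11) holds, the logarithm of the sum is at most $\log2$. It is always at most $\log|\mathcal B|+|Y-X|^2/s$, which has second moment $O(N^2)$ on the channel (3). By the Cauchy–Schwarz inequality, $I_q\ge R-o(1)$.

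### D. Application to the Fiber

*Proof of the lower bounds in Theorem 1.* Let $P'=\min\{P,1/\ell\}$, and let $\mathcal T_N$ be the product of $m$ balls $\{|x|^2\le nP'\}$. Each ball has volume at least $(\pi P')^n$, so we can take $P_e=P'/e$. By Lemma 1, $\xi$ is $\varepsilon$-Lipschitz on the ball with $\varepsilon=CP'$. Set $\kappa=1/10$.

The $\varepsilon$-Lipschitz maps on the ball that vanish at zero form a compact set in the uniform norm. Choose $\xi^1,\dots,\xi^J$ in this set so that each member is within $\kappa\sigma\sqrt n/2$ of one of them. The number $J$ does not depend on $m$. Let these maps act frame by frame, and include the approximation error in $Z$. For small $\sigma$, (3) and Chebyshev's inequality give the condition on $Z$ in Lemma 3.

The resulting codes serve all the links under consideration. Their rate approaches
$$(1-CP')\log\frac{P'}{4e\sigma^2}$$
whenever this is positive. Since $P'\ell\le1$, it follows that $I^\star\ge\log(1+P'/\sigma^2)-C\ge\Psi-C$.

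For the last assertion of the theorem, fix a large $A$. Let $\mathcal T_N$ consist of the sequences with energy at most $NP$ whose frames have energy at most $nAP$. It contains the typical set of a truncated Gaussian frame distribution, so $P_e/P$ can be taken arbitrarily close to one by increasing $A$. Now $\varepsilon=CAP$ and $\varepsilon\ell\to0$. For fixed $A$ and $\kappa$, the right side of (10) is therefore $\log((1-5\kappa)^2P_e/\sigma^2)-o(1)$. Let $A\to\infty$ and $\kappa\to0$. ∎

*Proof of Theorem 2.* Now $N=\nu M$ and $Z=0$. Let $\mathcal T_N$ be the set of frames with $\sup_t|u(0,t)|^2\le P'$. It suffices to show that $P_e\ge cP'$ and $\varepsilon\le CP'$ uniformly in $M$, and to apply Lemma 3 with $J=1$.

Let $w_k=\min\{k,M+1-k\}/M$ and $f(t)=M^{-1}\sum_kw_ke^{2\pi ikt/M}$. Up to a phase, $M^2f$ is a product of two Dirichlet kernels of length at most $M$. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_{j=1}^M|f(t-j)|\le1$. Thus $\sum_js_jf(t-j)$ belongs to $\mathcal T_N$ whenever all $|s_j|^2\le P'$. This linear map has Jacobian $\prod_kw_k^{2\nu}\ge c^N$, so $P_e\ge cP'$.

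The modulation space $M^{\infty,1}(\mathbb R)$ is a Banach algebra embedded in $L^\infty$, on which $U_z$ is uniformly bounded for $|z|\le1$ [24]. For functions in a fixed band, its norm is equivalent to the supremum norm. Solving (4) by contraction in this space gives $|u(z,t)|^2\le CP'$ for small $P'$. On this range, $u\mapsto|u|^2u$ is $CP'$-Lipschitz. Gronwall's inequality in $L^2(0,M)$ gives $\varepsilon\le e^{CP'}-1$. ∎

## IV. Upper Bound for Arbitrary Shaping

Reliable minimum-distance decoding forces the channel map to behave like a gradient on the code. The Kerr map is not a gradient, and we show that the code must lose entropy at every scale to conceal this.

Write $\alpha=|\alpha|e^{i\varphi}$. Let $G$ equal $e^{-i\varphi}F$ on a neighborhood of $2\mathcal K$, and extend it to $\mathbb R^{2n}$ by a fixed smooth cutoff. Its curl is the antisymmetric real matrix
$$\omega(x)=\tfrac12\big(DG(x)-DG(x)^{\mathsf T}\big).$$
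All constants in this section are uniform in $\alpha$.

### A. The Curl of the Channel

**Lemma 4.** *If $P_0$ is small enough, then $\operatorname{vol}\{x\in2\mathcal K:|\omega(x)|\le t\}\le Ct^n$ for all $t>0$.*

*Proof.* By (2), the complex-linear part of $D\xi_3(x)$ is $iA(x)$, where $A(x)$ is the Hermitian matrix with $\nu\times\nu$ blocks
$$A_{kl}(x)=\frac\gamma M\sum_{a-b=k-l}\chi_{(k-l)(l-b)}\big(x_b^\dagger x_a\,I+x_ax_b^\dagger\big). \tag{12}$$
Its trace is $\gamma(\nu+1)|x|^2$.

For $x\neq0$, let $a$ and $b$ be the largest and smallest indices in its support. Then $A_{ab}=(\gamma/M)(x_b^\dagger x_aI+x_ax_b^\dagger)$. If $\nu=2$, this block is not a multiple of the identity, because $x_ax_b^\dagger$ has rank one. If $\nu=1$, it is nonzero. Hence $A(x)$ can be a scalar matrix only if $\nu=1$ and $x$ is a single tone.

Taking the complex-linear part is an orthogonal projection that commutes with transposition. Applied to $\omega$, it gives $iH$, where
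$$H(x)=\cos\varphi\,A(x)-\sin\varphi\,I+O(|x|^4),\qquad |H|\le|\omega|.$$
The remainder has derivative $O(|x|^3)$. We may assume $t<1/4$. Then the set in question is empty unless $|\cos\varphi|\ge1/2$.

Fix a small $\theta>0$. The ball $|x|^2\le t/\theta$ has volume $Ct^n$. At a point outside this ball with $|H(x)|\le t$,
$$|A(x)-\tan\varphi\,I|\le C(\theta+P_0)|x|^2.$$
For $\nu=2$ this is impossible when $\theta$ and $P_0$ are small, by compactness of the unit sphere.

For $\nu=1$, it forces $x/|x|$ to be close to a single tone. Taking traces also shows that $|x|^2$ is within a factor of two of a number $r^2$ determined by $\varphi$. Consider a tone of index $a$. At least $(M-1)/2$ indices $k$ lie on one side of $a$. By (12), the map
$$\big(|x_a|,(x_k)_k\big)\mapsto\big(\operatorname{tr}A,(A_{ka})_k\big)$$
has an invertible derivative at the tone, and it involves at least $M=n$ real variables. On the rescaled shell, $r^{-2}H(r\,\cdot)$ differs from $\cos\varphi\,A$ by a constant and a term of $C^1$ norm $O(P_0)$. The same components of this map are therefore uniformly bi-Lipschitz in those variables, on a fixed neighborhood of the tone. A finite cover of the tones and Fubini's theorem bound the remaining volume by $Cr^{2n}(t/r^2)^n=Ct^n$. ∎

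### B. Proof of the Upper Bound in Theorem 1

After expurgation, let $\mathcal B$ be a code with maximal error probability $p_e\le1/2$, where $p_e\to0$ as $m\to\infty$. Let $X$ be uniform on $\mathcal B$, with frames $X^{(j)}$.

Let $X_s=X+B_s$, where $B_s$ is an independent standard Brownian motion in $\mathbb R^{2N}$. Denote the density of $X_s$ by $p_s$ and its Fisher information by $J(s)=E|\nabla\log p_s(X_s)|^2$. Put
$$\tau=1/\ell,\qquad \mathcal J=\int_{\sigma^2}^{\tau^2}J(s)\,ds,\qquad \Gamma=\sum_{j=1}^mE|\omega(X^{(j)})|.$$

*Step 1: Rate and entropy.* Replace $Y$ by $e^{-i\varphi}Y$. By (3) and the Lipschitz continuity of $G$, we have $E|Y-G(X_{\sigma^2})|^2\le CN\sigma^2$. Receiver noise gives $h(Y|X)\ge N\log(c\sigma^2)$. Hence $I(X;Y|X_{\sigma^2})\le CN$. Since $I(X;Y)\le I(X;X_{\sigma^2})+I(X;Y|X_{\sigma^2})$, Fano's inequality and de Bruijn's identity give
$$(1-p_e)\log|\mathcal B|\le h(X_{\sigma^2})+N\ell+CN=h(X_{\tau^2})-\tfrac12\mathcal J+N\ell+CN. \tag{13}$$
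The power constraint already yields $R^\star\le\log(1+P/\sigma^2)+C$. It remains to prove $R^\star\le\ell-\log\ell+C$.

*Step 2: An approximate potential.* The decoder maximizes $\langle Y,x\rangle-a(x)$, where $a(x)=|\alpha||x|^2/2$. By Markov's inequality, each codeword $x$ has a point $y_x$ in its decision region with $|y_x-G(x)|\le C\sigma\sqrt m$. For two codewords, with $\delta=x'-x$,
$$\langle y_x,\delta\rangle\le a(x')-a(x)\le\langle y_{x'},\delta\rangle.$$
Consequently,
$$|a(x')-a(x)-\langle G(x),\delta\rangle|\le C(|\delta|^2+\sigma^2m). \tag{14}$$

Let $T_x(y)=a(x)+\langle G(x),y-x\rangle$, and define
$$\Phi(y)=\min_{x\in\mathcal B}\big[T_x(y)+L|y-x|^2\big].$$
Let $x_*$ attain the minimum, and let $x_0$ be a codeword nearest to $y$. Then $|x_*-x_0|\le2|y-x_*|$, and
$$T_{x_*}(y)-T_{x_0}(y)=a(x_*)-a(x_0)-\langle G(x_0),x_*-x_0\rangle+\langle G(x_*)-G(x_0),y-x_*\rangle.$$
By (14), this is at most $C_1(|y-x_*|^2+\sigma^2m)$ in absolute value, with $C_1$ independent of $L$. Take $L=2C_1$. The minimality of $x_*$ then gives $|y-x_*|^2\le2|y-x_0|^2+\sigma^2m$.

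Almost everywhere, $\nabla\Phi(y)=G(x_*)+2L(y-x_*)$. Therefore
$$|G(y)-\nabla\Phi(y)|\le C\big(\operatorname{dist}(y,\mathcal B)+\sigma\sqrt m\big). \tag{15}$$

*Step 3: Testing the curl at one scale.* Let $\Omega(y)$ be the block-diagonal antisymmetric matrix with blocks
$$\frac{\omega(y^{(j)})}{\sqrt{|\omega(y^{(j)})|^2+\tau^2}},\qquad j=1,\dots,m.$$
Each block has norm at most one and derivatives bounded by $C/\tau$. Define a vector field by $V_k=\sum_i\partial_i(p_s\Omega_{ik})$. Then
$$|V|\le p_s\big(|\nabla\log p_s|+C\sqrt m/\tau\big).$$

By antisymmetry, $V$ is divergence free. It has Gaussian decay, while $\Phi$ is locally Lipschitz with quadratic growth, so $\int\langle V,\nabla\Phi\rangle=0$. On the other hand, integration by parts gives, for $s\le\tau^2$,
$$\int\langle V,G\rangle=\sum_jE\frac{|\omega(X_s^{(j)})|^2}{\sqrt{|\omega(X_s^{(j)})|^2+\tau^2}}\ge\Gamma-C\tau m.$$
Here we used $t^2/\sqrt{t^2+\tau^2}\ge t-\tau$ and the Lipschitz continuity of $\omega$.

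Let $\rho(s)^2=E\operatorname{dist}(X_s,\mathcal B)^2$. Subtracting the two integrals and using (15) with the Cauchy–Schwarz inequality, we obtain
$$\Gamma-C\tau m\le C\big(\sqrt{J(s)}+\sqrt m/\tau\big)\big(\rho(s)+\sigma\sqrt m\big). \tag{16}$$

*Step 4: Adding the scales.* The heat equation gives
$$(\rho^2)'=-\tfrac12\int\big\langle\nabla\operatorname{dist}(\cdot,\mathcal B)^2,\nabla p_s\big\rangle\le\rho\sqrt J.$$
Thus $\rho(s)\le\sigma\sqrt{2N}+\frac12\int_{\sigma^2}^s\sqrt J$. By Hardy's inequality, the norm of $(\rho(s)+\sigma\sqrt m)/s$ in $L^2(\sigma^2,\tau^2)$ is at most $\sqrt{\mathcal J}+C\sqrt m$. The norm of $\sqrt J+\sqrt m/\tau$ is at most $\sqrt{\mathcal J}+\sqrt m$.

Integrating (16) against $ds/s$ therefore yields
$$(\Gamma-C\tau m)\log(\tau^2/\sigma^2)\le C(\mathcal J+m).$$
For small $\sigma$, the logarithm lies between $\ell/2$ and $\ell$. Since $\tau\ell=1$, there is $c_1>0$ such that
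$$\tfrac12\mathcal J\ge c_1\ell\,\Gamma-Cm. \tag{17}$$

*Step 5: Maximizing over the input.* On $\mathbb R^{2n}$, let
$$w(y)=\min_{x\in\mathcal K}\big(c_1|\omega(x)|+|y-x|\big).$$
If $w(y)\le t$, then $y$ is within $t$ of $\mathcal K$ and $|\omega(y)|\le Ct$. Lemma 4 gives $\operatorname{vol}\{w\le t\}\le C(t^n+t^{2n})$, and hence $\int e^{-\ell w}\le C\ell^{-n}$. Moreover, $E\,w(X_{\tau^2}^{(j)})\le c_1E|\omega(X^{(j)})|+C\tau$.

The relative entropy with respect to the density proportional to $\prod_je^{-\ell w(y^{(j)})}$ is nonnegative. Therefore
$$h(X_{\tau^2})\le c_1\ell\,\Gamma-N\log\ell+CN.$$
Combining this with (13) and (17), the terms in $\Gamma$ cancel, and $R^\star\le\ell-\log\ell+C$. The smaller of the two upper bounds is at most $\Psi+C$. ∎

## V. The Limit of Sequence Selection

As observed in [1], the gain of sequence selection is governed by the volume of the set of inputs with very little NLI. We bound this volume uniformly in the gain $\alpha$.

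### A. Log Canonical Thresholds

For a holomorphic vector-valued map $f$, the threshold $\operatorname{lct}_p f$ is the supremum of the $\lambda$ for which $|f|^{-2\lambda}$ is integrable near $p$. It depends only on the ideal generated by the components of $f$, and it increases with that ideal. For a real-analytic map we use its complexification, in which $x$ and $x^\dagger$ become independent variables.

We need four known properties.

- **(T1)** Restriction to a submanifold does not increase the threshold [21, Prop. 2.2].
- **(T2)** Thresholds add for maps in separate variables. Appending a component that vanishes at $p$ increases the threshold by at most one [21, Prop. 2.7, Th. 2.9].
- **(T3)** In a holomorphic family, $\operatorname{lct}_pf_s\ge\operatorname{lct}_pf_{s_0}$ for all $s$ outside an analytic set that does not contain $s_0$. This is Varchenko's theorem [21, Th. 3.1]. It extends from functions to maps by taking a generic element of a high power of the ideal [21, Prop. 1.5].
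- **(T4)** If $f$ is real analytic and $\lambda<\operatorname{lct}_pf$, then $|f|^{-\lambda}$ is integrable on a real neighborhood of $p$. Indeed, in a resolution of singularities, the real integrability exponent is the minimum of the ratios that bound the complex one, taken only over divisors with real points [21, Prop. 1.7], [22].

### B. The Volume of Low-NLI Frames

Let $\lambda_0=2M/3$ if $\nu=1$, and $\lambda_0=M-4$ if $\nu=2$.

**Lemma 5.** *For all but finitely many $\beta$, the following holds if $P_0$ is small enough. For every $0<\lambda<\lambda_0$ there is $C_\lambda$ such that*
$$\operatorname{vol}\{x\in\mathcal K:|F(x)-\alpha x|\le t\}\le C_\lambda t^\lambda\quad\text{for all }\alpha\in\mathbb C,\ t>0. \tag{18}$$

*Proof. Step 1: Infinite dispersion.* Set $\chi_0=1$ and $\chi_j=0$ for $j\ne0$ in (2). Replace $x_k^\dagger$ by an independent row vector $y_k$, and put $Q_k=y_kx_k$ and $S=\sum_kx_ky_k$. Up to constant factors, the complexification $f$ of $\xi_3$ has components
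$$(\operatorname{tr}S+S-Q_k)x_k,\qquad y_k(\operatorname{tr}S+S-Q_k).$$

Let $\nu=1$, so that the common factor is $2S-Q_k$ and $S=\sum_kQ_k$. The equations $Q_k(2S-Q_k)=0$ force $Q=0$. Indeed, if $j$ entries are nonzero, each equals $2S$, so $S=2jS$ and $S=0$. By homogeneity,
$$\max_k|Q_k||2S-Q_k|\ge c|Q|^2.$$
Since $|Q_k|\le|Q|^{1/2}\max\{|x_k|,|y_k|\}$, it follows that $|f|\ge c|Q|^{3/2}$. By (T2), $\operatorname{lct}_0Q=M$. Hence $\operatorname{lct}_0f\ge2M/3$.

Let $\nu=2$. After appending the four entries of $S$, the ideal contains $Q_kx_k$ and $Q_ky_k$ for every $k$. The map $(x_k,y_k)\mapsto Q_k\,(x_k,y_k)$ on $\mathbb C^4$ has threshold $\min\{1,4/3\}=1$, because it is homogeneous of degree three and the quadric $Q_k=0$ is smooth away from zero. By (T2), $\operatorname{lct}_0f\ge M-4$.

*Step 2: Finite dispersion.* By (T3), $\operatorname{lct}_0\xi_3\ge\lambda_0$ for all coefficient vectors $(\chi_j)$ outside an analytic set that avoids the vector of Step 1. The actual coefficients are entire functions of $\beta$. By the Riemann–Lebesgue lemma, they converge to that vector as $\beta\to\pm\infty$. The exceptional real values of $\beta$ thus form a bounded subset of a proper analytic subset of $\mathbb C$, and are finitely many. Fix any other value.

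*Step 3: The exact channel.* The family $r^{-3}\xi(rx)$ is holomorphic in $r$ and equals $\xi_3$ at $r=0$. By (T3), $\operatorname{lct}_0\xi\ge\lambda_0$.

Apply (T3) again to $v\mapsto F(p+v)-\alpha(p+v)$, with parameters near $(p,\alpha)=(0,1)$. There is $\theta>0$ such that
$$\operatorname{lct}_p\big(F(x)-\alpha x\big)\ge\lambda_0 \tag{19}$$
whenever $|p|<\theta$ and $|\alpha-1|<\theta$. Choose $P_0$ so that $|p|<\theta$ and $|D\xi(p)|<\theta$ on $\mathcal K$. If $|\alpha-1|\ge\theta$, the map in (19) has an invertible derivative, so its threshold is at least $2n$. Hence (19) holds for all $p\in\mathcal K$ and all $\alpha$.

*Step 4: Uniformity in $\alpha$.* The bound (18) is immediate if $t>1$. It is also immediate if $|\alpha|>2$, since then $|F(x)-\alpha x|\ge|x|$.

In the remaining case, let $v$ be the volume in (18), and choose $\lambda<\lambda'<\lambda_0$. For an integer $k$, consider
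$$f_k(x^{(1)},\dots,x^{(k)},\alpha')=\big(F(x^{(j)})-\alpha'x^{(j)}\big)_{j\le k}.$$
By (19), (T2), and (T1), its threshold is at least $k\lambda_0$ at every point of $\mathcal K^k\times\{|\alpha'|\le3\}$. By (T4), $|f_k|^{-k\lambda'}$ is integrable on this compact set.

If every $x^{(j)}$ belongs to the set in (18) and $|\alpha'-\alpha|\le t$, then $|f_k|\le C_kt$. Markov's inequality gives $\pi t^2v^k\le C_k't^{k\lambda'}$, with a constant independent of $\alpha$. Taking $k$ so large that $\lambda'-2/k\ge\lambda$ proves (18). ∎

For one polarization, (18) shows that a Gaussian frame lies in $\mathcal K$ and has NLI energy below $t$ with probability at most $t^{n/3-o(1)}$, whatever mean rotation is removed. In the notation of [1], $n'\ge n/3$.

The same conclusion holds for the first-order model $x+\xi_3(x)$ with no cap. The proof of Lemma 5 applies to it unchanged, and homogeneity extends (18) to any ball. The sublevel sets are bounded because $\operatorname{Im}x^\dagger\xi_3(x)\ge c|x|^4$. Thus, outside the exceptional dispersion values, the condition of [1] for unbounded growth is never met by single-polarization periodic frames.

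### C. Proof of Theorem 3

For fixed $y$, the function $r(x|y)=q(y|x)p_u(x)/q_u(y)$ is an isotropic Gaussian density with mean $\zeta y$, for some $\zeta\in\mathbb C$. The input density equals $p_u/\eta$ on its support. With $D=E|X-\zeta Y|^2/N$, equation (6) therefore gives
$$I_\eta=\frac{h(X)+E\log r(X|Y)}N\le\frac{h(X)}N-\log(\pi eD). \tag{20}$$
Receiver noise implies $D\ge c|\zeta|^2\sigma^2$. Together with (3), this gives
$$E|X-\zeta F(X)|^2\le CND. \tag{21}$$

If $|\zeta|\le1/2$, then $|X-\zeta F(X)|\ge|X|/2$. Hence $h(X)\le N\log(CD)$ and $I_\eta\le C$.

Otherwise $D\ge c\sigma^2$. With $\alpha=1/\zeta$, (21) gives $E|F(X)-\alpha X|^2\le CND$. By Lemma 5,
$$\int_{\mathcal K}e^{-|F(x)-\alpha x|^2/D}dx\le C_\lambda D^{\lambda/2}.$$
Comparing the input with the product of these normalized densities gives $h(X)\le\frac{m\lambda}2\log D+C_\lambda N$. By (20),
$$I_\eta\le\Big(1-\frac\lambda{2n}\Big)\ell+C_\lambda.$$
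Letting $\lambda\uparrow\lambda_0$ gives the pre-logs $2/3$ and $3/4+1/M$.

For the lower bound, take $m=1$, $\mathcal B=\mathcal K$, $\alpha=1$, $s=\sigma^2$, and source power $\sigma^{2/3}$. Then $\eta\to1$ and $E|Y-X|^2\le C\sigma^2$, so (6) is at least $\frac23\ell-C$. ∎

After (20), the upper bound uses no property of the input except that it is supported in $\mathcal K^m$. It therefore applies to any continuous shaping distribution whose rate is evaluated as its entropy minus the logarithm of the residual error variance.

## VI. Conclusion

We have determined, to within a constant at low noise, the rate of optimal shaping with a conventional receiver on a single-channel fiber with energy-limited periodic frames and receiver noise. Its peak is $\ell-\log\ell+O(1)$. The pre-log $2/3$ of the nonlinear Shannon limit is therefore not a limit even for conventional detection. In this asymptotic sense shaping can replace DBP, as suggested in [1], and it needs only an upper bound on the nonlinearity of the link.

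This rate cannot be reached by trading entropy for NLI energy. Apart from finitely many dispersion values, the sequence selection bound keeps the pre-log $2/3$ with one polarization, and stays below one with two polarizations and $M>4$. This is compatible with the finite gains measured at practical noise levels. The larger gain comes from the direction of the NLI relative to the other codewords, which (6) does not measure.

Several questions remain. The upper bounds require the energy cap, and the constants in Theorems 1 and 3 depend on the frame length. The exact pre-log of sequence selection with two polarizations is not determined. Finally, we give no efficient encoder for the selected codes, and their gain at practical noise levels has not been evaluated.

## References

[1] M. Secondini, S. Civelli, E. Forestieri, and L. Z. Khan, "New lower bounds on the capacity of optical fiber channels via optimized shaping and detection," arXiv:2112.03796, 2021.

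[2] A. Splett, C. Kurtzke, and K. Petermann, "Ultimate transmission capacity of amplified optical fiber communication systems taking into account fiber nonlinearities," in *Proc. ECOC*, 1993.

[3] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, "Capacity limits of optical fiber networks," *J. Lightw. Technol.*, vol. 28, 2010.

[4] G. Kramer, M. I. Yousefi, and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," in *Proc. IEEE ITW*, 2015.

[5] M. Secondini and E. Forestieri, "Scope and limitations of the nonlinear Shannon limit," *J. Lightw. Technol.*, vol. 35, 2017.

[6] R. Dar, M. Feder, A. Mecozzi, and M. Shtaif, "On shaping gain in the nonlinear fiber-optic channel," in *Proc. IEEE ISIT*, 2014.

[7] S. Civelli, E. Forestieri, and M. Secondini, "Sequence-selection-based constellation shaping for nonlinear channels," arXiv:2307.13292, 2023.

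[8] M. T. Askari and L. Lampe, "Perturbation-based sequence selection for probabilistic amplitude shaping," arXiv:2407.09006, 2024.

[9] S. Civelli and M. Secondini, "Cost-gain analysis of sequence selection for nonlinearity mitigation," arXiv:2411.02004, 2024.

[10] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[11] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, 2020.

[12] W. Zhang, "A general framework for transmission with transceiver distortion and some applications," arXiv:1012.1539, 2010.

[13] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Superposition codes for mismatched decoding," in *Proc. IEEE ISIT*, 2013.

[14] A. Somekh-Baruch, "On achievable rates and error exponents for channels with mismatched decoding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

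[15] X. Liu, A. R. Chraplyvy, P. J. Winzer, R. W. Tkach, and S. Chandrasekhar, "Phase-conjugated twin waves for communication beyond the Kerr nonlinearity limit," *Nature Photon.*, vol. 7, 2013.

[16] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, 2007.

[17] A. Naor and T. Tao, "Scale-oblivious metric fragmentation and the nonlinear Dvoretzky theorem," *Israel J. Math.*, vol. 192, 2012; arXiv:1003.4013.

[18] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Commun. Pure Appl. Math.*, vol. 74, 2021.

[19] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[20] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

[21] J.-P. Demailly and J. Kollár, "Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds," *Ann. Sci. Éc. Norm. Supér.*, vol. 34, 2001; arXiv:math/9910118.

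[22] M. Saito, "On real log canonical thresholds," arXiv:0707.2308, 2007.

[23] A. de Bouard and A. Debussche, "The stochastic nonlinear Schrödinger equation in $H^1$," *Stoch. Anal. Appl.*, vol. 21, 2003.

[24] Á. Bényi and K. A. Okoudjou, "Local well-posedness of nonlinear dispersive equations on modulation spaces," *Bull. London Math. Soc.*, vol. 41, 2009.
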